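# The Price of Bootstrapping for Successor States: A Horizon-Free Quadratic Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a value function is learned from individual transitions, the approximation error of the model can be multiplied by the square root of the horizon, whatever the algorithm. We prove that successor states obey a different law.

Suppose that some model in an arbitrary finite class lies within $\tau$ of the successor state operator. From independent transitions, we select a model that predicts the value function of every bounded reward with error $O(\tau+\tau^2)$, plus a sampling term. The horizon does not appear in the approximation term. The result needs no Bellman completeness, linearity or reversibility, and it holds off-policy under an overlap condition. We show that the term $\tau^2$ is unavoidable and that the overlap condition cannot be dropped.

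The proof uses the forward Bellman equation, the backward Bellman equation and the Bellman–Newton operator together. Its core is a deterministic inequality: on any dataset, two models that pass five Bellman tests against each other have Bellman–Newton predictions that agree to second order.

## 1 Introduction, Overview of Results

The successor state operator $M=(\mathrm{Id}-\gamma P)^{-1}$ of a Markov process maps every reward to its value function [1]. Blier, Tallec and Ollivier [2] developed its theory in general state spaces, and pointed out that it satisfies three fixed-point equations:

$$M=\mathrm{Id}+\gamma PM,\qquad M=\mathrm{Id}+\gamma MP,\qquad M=2M-M(\mathrm{Id}-\gamma P)M .$$

These are the forward, backward and Bellman–Newton equations. A value function satisfies only an analogue of the first. In [2] the extra equations are shown to speed up tabular iterations. With function approximation a more basic question arises: *do they allow a more accurate answer than value learning can reach from the same data?*

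Take rewards bounded by $1$, so that values can be as large as the horizon $H=1/(1-\gamma)$. If a linear model can represent a value function within $\tau$, on-policy temporal difference learning (TD) guarantees an error of order $\tau\sqrt H$. In large state spaces no method based on independent transitions improves on this in the worst case [3, 4], and off-policy the loss can be greater [5]. This factor is the usual price of bootstrapping.

We show that for successor states the corresponding error is $\tau^2$, at every horizon. The hypothesis is stronger than for a single value function, because a model of $M$ describes both values and occupancies. But it does not require a model of the transitions.

**Overview of results.**

- We introduce a rule for selecting among models, using only their forward and backward Bellman residuals. It has no tuning parameter and no auxiliary class of test functions. Two models that pass each other's tests make nearly the same Bellman–Newton prediction (Theorem 2).

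- For one reward and one initial distribution, this rule evaluates the policy from off-policy data with normalized error
$$O\Big(H\varepsilon^2+\sqrt{\kappa H\log N/n}\Big)$$
(Theorem 3). Here $\varepsilon$ is the normalized approximation error, $N$ the number of models, $n$ the number of transitions, and $\kappa$ the usual coverage coefficient. The constant in front of $H\varepsilon^2$ is universal.

- For the whole operator, we select one model that is accurate for all bounded rewards at once, with error $O(\tau+\kappa\tau^2)$ plus sampling error (Theorem 4). Here $\kappa$ bounds a density ratio on both sides. Multi-step returns of mean length $k$ divide the quadratic term by $k$ (Corollary 5).

- On-policy, ordinary linear TD attains the quadratic law as soon as its features contain both halves of a forward-backward representation (Proposition 6).

- No estimator beats $\min(\tau^2,H)$, even for reversible processes observed on-policy. Approximating only values, or only occupancies, costs $\tau\sqrt H$ (Theorem 7). Without overlap, an approximation error polylogarithmic in $H$ can force an error of order $H$ (Theorem 8).

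**Some related work.** Approximation factors for value functions are studied in [3–6]. Our lower bounds hide information in a large set of states that are never sampled twice, a device used in [4, 7].

Applied to one reward and one initial distribution, a Bellman–Newton step is the doubly robust estimator of [8, 9]. Its bias is a product of the errors of the two functions plugged into it. The difficulty is to find good functions from transitions. If each is learned with the usual loss $\sqrt H$, the product bound is $H\tau^2$.

Minimax estimators that use a value class and an occupancy class need no completeness, but their guarantees are of first order in the approximation errors [10, 11]. Second-order guarantees were obtained in [12] under completeness assumptions. Reweighting the data by the occupancy is known to stabilize TD, and can replace completeness [13, 14]. Pairwise selection among value functions appears in [15]. To our knowledge, none of these works gives an approximation term that is free of the horizon.

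We borrow four further ideas. The Dirichlet form is the natural energy for TD [16]. Testing two densities through a bounded function of their ratio comes from robust estimation [17]. The last step of Theorem 4 is minimum-distance selection [18]. Proposition 6 is a version of the Aubin–Nitsche duality argument for finite elements [19].

## 2 Notation for Markov Processes and Tasks

Let $P$ be a Markov kernel on a Polish space $\mathcal S$, and let $0<\gamma<1$. Set

$$\lambda=1-\gamma,\qquad H=1/\lambda,\qquad \Delta=\mathrm{Id}-\gamma P,\qquad M=\sum_{t\ge0}\gamma^tP^t .$$

Kernels act on functions to their right and on measures to their left. We write $\nu(f)=\int f\,d\nu$. A decision process with a fixed policy is covered by taking state-action pairs as states. The letters $C$ and $c$ denote positive universal constants, which may change from line to line.

**Data model.** We observe $n$ independent transitions $(s,s')$, with $s\sim\rho$ and $s'\sim P(s,\cdot)$. The distribution $\rho$ need not be invariant. When it is, we call the data *on-policy*. We write $\mathbb E$ for the expectation over one transition and $\hat{\mathbb E}$ for the sample average. Inside these averages, a function written without argument is evaluated at $s$. Model classes are fixed independently of the sample.

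**Norms.** The inner product is that of $L^2(\rho)$, and $\|\cdot\|_{\rm op}$ is the corresponding operator norm. The worst mean error over bounded rewards is measured by

$$\|Z\|_{\infty\to1}=\sup_{|r|\le1}\|Zr\|_{L^1(\rho)}=\sup_{|u|,|r|\le1}\langle u,Zr\rangle\;\le\;\|Z\|_{\rm op}.$$

**Tasks and candidates.** A *task* is a known initial distribution $\nu$ together with a reward $r:\mathcal S\to[0,1]$. Its normalized value function, occupancy and return are

$$v=\lambda Mr,\qquad \mu=\lambda\nu M,\qquad J=\nu(v).$$

Thus $0\le v\le1$, $\mu$ is a probability measure, and

$$v=\lambda r+\gamma Pv,\qquad \mu=\lambda\nu+\gamma\mu P. \tag{1}$$

We write $w$ for the density of $\mu$ with respect to $\rho$.

A *candidate* is a pair $(b,g)$ of bounded measurable functions with $b\ge0$ and $0\le g\le1$. It is a guess for $(w,v)$. A model of $M$ provides a candidate for every task.

## 3 Selecting a Model from the Three Bellman Equations

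### 3.1 The Empirical Residuals

Fix a task. For a function $\varphi$ on $\mathcal S$, put

$$\mathrm d\varphi=\varphi(s)-\gamma\varphi(s'),\qquad \Gamma_\varphi=\gamma\,(\varphi(s)-\varphi(s'))^2+\lambda\,\varphi(s)^2 .$$

We use four statistics:

$$\begin{aligned}
\mathsf F(g,a)&=\hat{\mathbb E}[a\,(\mathrm dg-\lambda r)] &&\text{(forward residual of $g$, weighted by $a$)},\\
\mathsf B(b,\varphi)&=\hat{\mathbb E}[b\,\mathrm d\varphi]-\lambda\nu(\varphi) &&\text{(backward residual of $b$ against $\varphi$)},\\
\mathsf D_b(\varphi)^2&=\hat{\mathbb E}[b\,\Gamma_\varphi]+\lambda\nu(\varphi^2) &&\text{(Dirichlet energy of $\varphi$)},\\
\mathsf J(b,g)&=\nu(g)-H\,\mathsf F(g,b) &&\text{(Bellman–Newton prediction)}.
\end{aligned}$$

By (1), $\mathsf F(v,\cdot)$ and $\mathsf B(w,\cdot)$ have mean zero.

To explain the last name, let $\nu=p\rho$ and let $X$ be a model of $M$. For $b=\lambda X^*p$ and $g=\lambda Xr$, the mean of $\mathsf J(b,g)$ is $\lambda\langle p,(2X-X\Delta X)r\rangle$. Moreover,

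$$M-(2X-X\Delta X)=(M-X)\,\Delta\,(M-X).$$

So a Bellman–Newton step has quadratic error when it starts from a good model. We do not know which model is good, and the data may be unable to tell us. The aim of the selection rule is to find a model that makes nearly the same *prediction* as the good one.

### 3.2 Five Tests Between Two Candidates

**Definition 1 (Selection rule).** Given candidates $(a,f)$ and $(b,g)$, set

$$\theta=\frac{a}{a+b},\qquad \xi=2\theta-1,\qquad h=f-g,$$

with $\theta=1/2$ where $a+b=0$. We say that $(b,g)$ *withstands* $(a,f)$ *at level* $t\ge0$ if

$$\max\big(|\mathsf B(b,\varphi)|,\;|\mathsf F(g,b\varphi)|\big)\le t\,\big(\mathsf D_b(\varphi)+t\big) \tag{2}$$

for each of the five functions $\varphi\in\{\xi,\ \xi^2,\ \theta h,\ \theta^2h,\ \theta^2h^2\}$.

In a finite class, the *score* of a candidate is the smallest level at which it withstands every member of the class. The rule selects a candidate of smallest score and outputs its prediction $\hat J=\mathsf J(b,g)$.

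The rule does not use $\rho$, nor any knowledge of the approximation error.

**Theorem 2 (Second-order agreement).** *On any dataset, if two candidates withstand each other at level $t$, then*

$$|\mathsf J(a,f)-\mathsf J(b,g)|\le180\,H\,t^2 .$$

Neither candidate is assumed to be correct. The proof compares both with the harmonic mean $2ab/(a+b)$ of their occupancies. This mean is at most twice either occupancy, so both value functions can be tested under it. It also nearly satisfies the backward equation, through an exact identity with a quadratic remainder.

### 3.3 The Error Bound for One Task

**Theorem 3 (Quadratic law for one task).** *Assume that $w\le\kappa$. Consider $N$ candidates with $b\le\kappa$, one of which satisfies*

$$\|\sqrt b-\sqrt w\|_{L^2(\rho)}\le\varepsilon,\qquad \|g-v\|_{L^2(\mu)}\le\varepsilon. \tag{3}$$

*Let $0<\delta<1$ and $\ell=\log(2N/\delta)$. With probability at least $1-\delta$, both of the following hold.*

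1. *The output clipped to $[0,1]$ satisfies*
$$|\hat J_{\rm clip}-J|\le C\Big(H\varepsilon^2+\sqrt{\kappa H\ell/n}\Big).$$
2. *The output is close to that of an oracle who knows $(w,v)$:*
$$|\hat J-\mathsf J(w,v)|\le C\big(H\varepsilon^2+\kappa H^2\ell/n\big).$$

Only the usual one-sided coverage condition is needed, and it affects only the sampling terms. For $\varepsilon=\tau/H$, the approximation term in the unnormalized return $HJ$ is $C\tau^2$.

The oracle $\mathsf J(w,v)$ is unbiased, and its variance is the semiparametric efficiency bound [8]. The second statement therefore gives asymptotic efficiency without completeness. For example, suppose the truth lies in a class of pairs $(\sqrt b,g)$ with sup-norm metric entropy $O(\varepsilon^{-q})$, where $q<2$. Apply the rule to a net of mesh $n^{-1/(2+q)}$. For fixed $\gamma$, the difference from the oracle is then $O_P(n^{-2/(2+q)})=o_P(n^{-1/2})$.

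## 4 Learning the Successor State Operator at Any Horizon

### 4.1 Arbitrary Model Classes

We say that the data have *overlap* $\kappa$ if

$$\kappa^{-1}\rho\le\lambda\,\rho M\le\kappa\,\rho. \tag{4}$$

On-policy data have overlap $1$. The learner knows $\kappa$ but not the density in (4). In this section we assume that integrals against $\rho$ can be computed; they involve no transitions.

**Theorem 4 (Quadratic law for successor states).** *Assume overlap $\kappa$. Let $\mathcal M$ be any class of $N$ bounded operators on $L^2(\rho)$, and let*

$$\tau=\min_{X\in\mathcal M}\|X-M\|_{\rm op}.$$

*There is a rule, not depending on $\tau$, that selects $\hat M\in\mathcal M$ such that, with probability at least $1-\delta$,*

$$\|\hat M-M\|_{\infty\to1}\le C\left(\tau+\kappa\tau^2+\sqrt{\frac{\kappa H^3\log(2N/\delta)}{n}}\right).$$

The quantity $\tau$ is measured in time steps, and can be read as the time scale below which the class ignores the dynamics. It can stay bounded as $H\to\infty$ for a class that says almost nothing about $P$.

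For example, let $\rho$ be invariant, let the space be divided into rooms, and let $\Pi$ be the averaging operator over rooms. Suppose $P=P_{\rm in}+\lambda E$ with $\|E\|_{\rm op}\le1$. Here $P_{\rm in}$ is any kernel that preserves $\rho$ and the rooms and satisfies $\|P_{\rm in}(\mathrm{Id}-\Pi)\|_{\rm op}\le1/2$. The forward equation gives

$$\|(\mathrm{Id}-\Pi)M\|_{\rm op}\le2+\tfrac12\|(\mathrm{Id}-\Pi)M\|_{\rm op},$$

and the backward equation gives the same inequality for $M(\mathrm{Id}-\Pi)$. Hence $\|M-\Pi M\Pi\|_{\rm op}\le8$. A table indexed by pairs of rooms achieves $\tau\le8$, however complicated the motion inside the rooms is.

### 4.2 Multi-Step Returns

**Corollary 5 (Returns of length $k$).** *Let $1\le k\le H/4$. Suppose each observation is a pair $(s_0,s_T)$, where $s_0\sim\rho$ and $T$ is an independent geometric time on $\{0,1,\dots\}$ with mean $k$. Then Theorem 4 holds with the bound*

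$$C\left(\tau+\frac{\kappa\tau^2}{k}+\sqrt{\frac{\kappa H^3\log(2N/\delta)}{kn}}\right).$$

Returns of length about $\kappa\tau$ therefore give a constant approximation factor. The length needed is set by the quality of the class and does not grow with the horizon.

### 4.3 Linear TD with Forward and Backward Features

For on-policy linear models no selection is needed. Let $\mathcal V$ be a finite-dimensional subspace of $L^2(\rho)$, with orthogonal projector $\Pi$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. The TD fixed point for a reward $r$ is $M_{\mathcal V}r$, where $M_{\mathcal V}=(\Pi\Delta|_{\mathcal V})^{-1}\Pi$.

**Proposition 6 (Quadratic law for linear TD).** *If $\rho$ is invariant, then for every $r\in L^2(\rho)$,*

$$\|(M-M_{\mathcal V})r\|_{L^2(\rho)}\le2\,\|M\Pi^\perp\|_{\rm op}\,\|\Pi^\perp Mr\|_{L^2(\rho)} .$$

*In particular, let $X(s,ds')=F(s)^\top B(s')\rho(ds')$ be a forward-backward model. If $\mathcal V$ contains the components of both $F$ and $B$, then*

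$$\|M-M_{\mathcal V}\|_{\rm op}\le2\,\|M-X\|_{\rm op}^2 .$$

The two representations play different roles here. The features $F$ approximate value functions. The features $B$ bound the factor by which TD amplifies the remaining error.

## 5 Lower Bounds

In the next two theorems, the state space is finite and may depend on $n$. The estimator knows $\rho$, the class and the family of possible processes. It may be randomized, and its output need not belong to the class. We say that an error is *unavoidable* if every estimator incurs at least that error, with probability at least $2/5$, on some process of the family.

**Theorem 7 (The quadratic law is optimal).** *Let $\gamma\ge1/2$ and $n\ge1$.*

1. *For every $\tau>0$, there are two operators and a family of $\rho$-reversible processes with the following properties. Each process has its $M$ within $\tau$ of one of the two operators, in operator norm. An error $c\min(\tau^2,H)$ in $\|\cdot\|_{\infty\to1}$ is unavoidable.*
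2. *For all $\varepsilon_w,\varepsilon_v\in(0,H^{-1/2}]$, there are a task, two candidates and a family of processes with $\rho$ invariant and $w\le3$, with the following properties. For each process, one candidate satisfies (3) with respective bounds $\varepsilon_w$ and $\varepsilon_v$. An error $cH\varepsilon_w\varepsilon_v$ on $J$ is unavoidable.*

Thus the approximation term in Theorem 3 is optimal, and so is that of Theorem 4 for on-policy data and $1\le\tau\le\sqrt H$.

Take $\varepsilon_v=\tau/H$ and $\varepsilon_w=H^{-1/2}$ in the second statement. It shows that a learner given only an accurate value class has error at least $c\tau\sqrt H$ on $HJ$. The same holds for a learner given only an accurate occupancy class. The gain requires both sides of $M$.

**Theorem 8 (Overlap cannot be dropped).** *Let $H\ge64$ and $n\ge1$. There are two operators and a family of processes with $\lambda\rho M\le C(\log H)\,\rho$ and $\tau\le C(\log H)^{3/2}$, for which an error $H/8$ in $\|\cdot\|_{\infty\to1}$ is unavoidable.*

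These processes have overlap $\kappa=H$. So the factor $\kappa$ in front of $\tau^2$ in Theorem 4 cannot be replaced by a smaller power of $\kappa$. The example also explains why Theorem 3, which assumes no lower bound on $w$, measures occupancy errors in Hellinger distance.

## 6 Discussion: Scope and Limitations

The extra equations satisfied by successor states change what can be learned from transitions. They replace an error that grows with the horizon by one that does not.

The results have three limitations. First, the quadratic bound is informative only for $\tau$ below $\sqrt H$, which Theorem 7 shows to be inevitable. Second, the selection rule compares all pairs of models. This suits a list of trained models, but it is not an efficient training algorithm for a large nonlinear class. Third, the policy is fixed. A finite family of policies can be handled by a union bound, but we prove nothing about the optimal goal-dependent value function.

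## A Proofs for Section 3

### A.1 Residuals as Integrals over Edges

Add a point $o$ to the state space, at which trajectories begin and end. Define a measure on pairs $(x,y)$ by

$$Q=\gamma\,\hat{\mathbb E}[\delta_{(s,s')}]+\lambda\,\hat{\mathbb E}[\delta_{(s,o)}]+\lambda\,\delta_o\otimes\nu .$$

Extend occupancies such as $a,b,w$ by the value $1$ at $o$. Extend value functions and test functions by $0$. Write $\nabla\varphi=\varphi(x)-\varphi(y)$. Inside an integral against $Q$, a function without argument is evaluated at $x$.

If $\varphi$ and $h$ vanish at $o$, then

$$\mathsf B(b,\varphi)=\int b\,\nabla\varphi\,dQ,\qquad \mathsf D_b(\varphi)^2=\int b\,(\nabla\varphi)^2dQ,\qquad \hat{\mathbb E}[b\varphi\,\mathrm dh]=\int b\varphi\,\nabla h\,dQ. \tag{5}$$

We will use the pointwise identities

$$(\nabla\varphi)^2=2\varphi(x)\nabla\varphi-\nabla(\varphi^2),\qquad \nabla(\psi\varphi)=\psi(x)\nabla\varphi+\varphi(y)\nabla\psi. \tag{6}$$

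Note also that $|\nabla(\varphi^2)|\le2|\nabla\varphi|$ whenever $|\varphi|\le1$.

### A.2 Proof of Theorem 2

Put $\bar\theta=1-\theta$, and let

$$m=2a\bar\theta=2b\theta$$

be the harmonic mean of $a$ and $b$. At $o$ we have $\theta=1/2$, $\xi=h=0$ and $m=1$. So (5) applies to $m$ and to all the test functions.

Condition (2) is unchanged when $\varphi$ changes sign. Hence $(a,f)$ satisfies its version of (2) for the functions $\xi,\xi^2,\bar\theta h,\bar\theta^2h,\bar\theta^2h^2$.

*Step 1: the ratio of the two occupancies has small energy.* Let $U^2=\mathsf D_a(\xi)^2+\mathsf D_b(\xi)^2$. Since $(a+b)\xi=a-b$, the first identity in (6) gives

$$U^2=2\mathsf B(a,\xi)-2\mathsf B(b,\xi)-\mathsf B(a,\xi^2)-\mathsf B(b,\xi^2).$$

By (2),

$$U^2\le4t\big(\mathsf D_a(\xi)+\mathsf D_b(\xi)\big)+6t^2\le6tU+6t^2 .$$

Therefore

$$U\le8t,\qquad \int(a+b)(\nabla\theta)^2dQ=U^2/4\le16t^2. \tag{7}$$

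Let $\varphi\in\{h,h^2\}$ and $p\in\{1,2\}$. We have $|\varphi|\le1$, $b\theta^{2p}\le m$, $a\bar\theta^{2p}\le m$, and $|\nabla\theta^p|,|\nabla\bar\theta^p|\le2|\nabla\theta|$. The product rule in (6), together with (7), yields

$$\mathsf D_b(\theta^p\varphi)\le\mathsf D_m(\varphi)+8t,\qquad \mathsf D_a(\bar\theta^p\varphi)\le\mathsf D_m(\varphi)+8t. \tag{8}$$

*Step 2: the harmonic mean nearly solves the backward equation.* For every real $z$,

$$bz^2+a(1-z)^2=\tfrac12m+(a+b)(\theta-z)^2 .$$

Apply this at the point $x$, once with $z=\theta(x)$ and once with $z=\theta(y)$. Multiply the two equalities by $\varphi(x)$ and $\varphi(y)$ respectively, subtract, and integrate against $Q$. We obtain

$$\tfrac12\mathsf B(m,\varphi)=\mathsf B(b,\theta^2\varphi)+\mathsf B(a,\bar\theta^2\varphi)+\int(a+b)(\nabla\theta)^2\varphi(y)\,dQ .$$

By (2) and (8), each of the first two terms on the right is at most $t(\mathsf D_m(\varphi)+9t)$ in absolute value. By (7), the third is at most $16t^2$. Thus, for $\varphi\in\{h,h^2\}$,

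$$|\mathsf B(m,\varphi)|\le4t\,\mathsf D_m(\varphi)+68t^2. \tag{9}$$

*Step 3: the difference of the two value functions has small energy.* Let $W=\mathsf D_m(h)$. By (5) and (6),

$$\begin{aligned}
W^2&=2\,\hat{\mathbb E}[mh\,\mathrm dh]-\mathsf B(m,h^2)\\
&=2\mathsf F(f,mh)-2\mathsf F(g,mh)-\mathsf B(m,h^2)\\
&=4\mathsf F(f,a\bar\theta h)-4\mathsf F(g,b\theta h)-\mathsf B(m,h^2).
\end{aligned}$$

Use (2) and (8) for the first two terms. For the third, use (9) and $\mathsf D_m(h^2)\le2W$. This gives

$$W^2\le8t(W+9t)+8tW+68t^2=16tW+140t^2 ,$$

so $W\le23t$. Then (9) gives $|\mathsf B(m,h)|\le160t^2$.

*Step 4: comparison of the predictions.* We have $m-a=-a\xi$ and $b-m=-b\xi$. By the definition of $\mathsf J$,

$$\begin{aligned}
\lambda\big(\mathsf J(a,f)-\mathsf J(m,f)\big)&=-\mathsf F(f,a\xi),\\
\lambda\big(\mathsf J(m,f)-\mathsf J(m,g)\big)&=-\mathsf B(m,h),\\
\lambda\big(\mathsf J(m,g)-\mathsf J(b,g)\big)&=-\mathsf F(g,b\xi).
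\end{aligned}$$

By (2) and (7), the first and third lines are each at most $9t^2$ in absolute value. The total is at most $178t^2$. ∎

### A.3 A Good Candidate Passes Every Fixed Test

For $Y=Y(s,s')$ and $a\ge0$, write $\|Y\|_a=\mathbb E[aY^2]^{1/2}$. Let

$$\zeta=\mathrm dv-\lambda r=\gamma\,(Pv(s)-v(s'))$$

be the Bellman gap of the true value function. Then $|\zeta|\le1$ and $\mathbb E[\zeta\mid s]=0$. By (1) we have $\gamma\mu P\le\mu$, so

$$\|\zeta\|_w^2=\gamma^2\mu P(v^2)-\mu\big((v-\lambda r)^2\big)\le\mu\big(v^2-(v-\lambda r)^2\big)\le2\lambda. \tag{10}$$

For $L>0$ put $\sigma=\sqrt{\kappa L/n}$. We use Bernstein's inequality in the following form. If $|Y|\le4\kappa$ and $\mathbb EY^2\le\kappa A^2$, then with probability at least $1-2e^{-L}$,

$$|\hat{\mathbb E}Y-\mathbb EY|\le C\sigma(A+\sigma). \tag{11}$$

**Lemma 9.** *Let $(b,g)$ be a candidate satisfying (3) and $b\le\kappa$. Let $\varphi$ be a fixed function with $|\varphi|\le1$. With probability at least $1-6e^{-L}$, inequality (2) holds at the level $t$ given by*

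$$t^2=C\Big(\varepsilon^2+\min\big(\sigma^2+\sigma\sqrt\lambda,\;H\sigma^2\big)\Big). \tag{12}$$

*Proof.* A bar denotes the population version of a statistic, with $\mathbb E$ in place of $\hat{\mathbb E}$. Put $D=\bar{\mathsf D}_b(\varphi)$ and $e=g-v$.

The triangle and Cauchy–Schwarz inequalities, with (3), give for bounded $Y$

$$\big|\|Y\|_b-\|Y\|_w\big|\le\varepsilon\|Y\|_\infty,\qquad |\mathbb E[(b-w)Y]|\le\varepsilon\big(\|Y\|_b+\|Y\|_w\big). \tag{13}$$

By convexity, $(\mathrm d\varphi)^2\le\Gamma_\varphi\le4$. Taking $Y=\sqrt{\Gamma_\varphi}$ in (13) shows that $\bar{\mathsf D}_w(\varphi)\le D+2\varepsilon$.

*Mean of the backward residual.* By (1), $\bar{\mathsf B}(w,\cdot)=0$. Hence

$$|\bar{\mathsf B}(b,\varphi)|=|\mathbb E[(b-w)\,\mathrm d\varphi]|\le\varepsilon(2D+2\varepsilon).$$

*Mean of the forward residual.* Since $\mathrm dg-\lambda r=\mathrm de+\zeta$, we have $\bar{\mathsf F}(g,b\varphi)=\mathbb E[b\varphi\,\mathrm de]$. From $\gamma\mu P\le\mu$ we get $\|\mathrm de\|_w\le2\varepsilon$. Then (13) gives $\|\mathrm de\|_b\le4\varepsilon$ and

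$$|\mathbb E[(b-w)\varphi\,\mathrm de]|\le6\varepsilon^2 .$$

Next, $\bar{\mathsf B}(w,\varphi e)=0$, so the product rule gives

$$\mathbb E[w\varphi\,\mathrm de]=-\int w(x)\,e(y)\,\nabla\varphi\,d\bar Q .$$

By (1),

$$\int w(x)e(y)^2\,d\bar Q=\gamma\mu P(e^2)+\lambda\nu(e^2)=\mu(e^2)\le\varepsilon^2 .$$

Cauchy–Schwarz now yields $|\mathbb E[w\varphi\,\mathrm de]|\le\varepsilon(D+2\varepsilon)$. Altogether, $|\bar{\mathsf F}(g,b\varphi)|\le\varepsilon D+8\varepsilon^2$.

*Fluctuations.* Put $Z=\|\varphi\zeta\|_w$. We apply (11) three times.

- For $Y=b\,\mathrm d\varphi$, take $A=D$.
- For $Y=b\varphi(\mathrm de+\zeta)$, note that $|\mathrm de+\zeta|=|\mathrm dg-\lambda r|\le1$. By (13) we may take $A=3\varepsilon+Z$.
- For $Y=b\Gamma_\varphi$, take $A=2D$. This gives $D^2\le\mathsf D_b(\varphi)^2+C\sigma(D+\sigma)$, and hence $D\le C(\mathsf D_b(\varphi)+\sigma)$.

On the intersection of the three events, both empirical residuals in (2) are at most

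$$C(\varepsilon+\sigma)\big(\mathsf D_b(\varphi)+\varepsilon+\sigma\big)+C\sigma Z .$$

By (10), $Z\le\sqrt{2\lambda}$. So (2) holds with $t^2=C(\varepsilon^2+\sigma^2+\sigma\sqrt\lambda)$.

We also have $Z^2\le\mu(\varphi^2)\le H\,\bar{\mathsf D}_w(\varphi)^2$, and thus $Z\le C\sqrt H\,(\mathsf D_b(\varphi)+\varepsilon+\sigma)$. So (2) also holds with $t^2=C(\varepsilon^2+H\sigma^2)$. ∎

### A.4 Proof of Theorem 3

Let $\star$ denote a candidate satisfying (3). The exact pair $(w,v)$ satisfies (3) as well, though it need not belong to the class.

Apply Lemma 9 to the tests of $\star$ against each of the $N$ candidates and against $(w,v)$, and to the tests of $(w,v)$ against $\star$. These are at most $5(N+2)$ functions, all bounded by $1$ and independent of the sample. Take $L=\log(100N/\delta)$, which is at most $C\ell$. With probability at least $1-0.9\,\delta$, all these tests are passed at the level $t$ of (12).

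On this event the score of $\star$ is at most $t$, and so is that of the selected candidate. The selected candidate and $\star$ therefore withstand each other at level $t$. So do $\star$ and $(w,v)$. Two applications of Theorem 2 give

$$|\hat J-\mathsf J(w,v)|\le360\,Ht^2 .$$

The second option in the minimum (12) proves statement 2.

For statement 1, note that $\mathsf J(w,v)-J=-H\,\hat{\mathbb E}[w\zeta]$. By (10) and (11), this is at most $CH\sigma(\sqrt\lambda+\sigma)$ in absolute value, except with probability $2e^{-L}\le0.1\,\delta$. The first option in (12) then gives

$$|\hat J-J|\le C\big(H\varepsilon^2+\sigma\sqrt H+H\sigma^2\big).$$

If $H\sigma^2\le1$, the last term is at most the middle one. Otherwise the claimed bound is trivial for the clipped output. ∎

## B Proofs for Section 4

**Proof of Theorem 4.** By (4) and Jensen's inequality, $M$ is bounded on $L^2(\rho)$.

First consider a task with $\nu=p\rho$ and $1/3\le p\le3$. By (4), its occupancy density $w=\lambda M^*p$ lies between $1/(3\kappa)$ and $3\kappa$. To each $X\in\mathcal M$ associate a candidate $(b,g)$, by clipping $\lambda X^*p$ to $[0,3\kappa]$ and $\lambda Xr$ to $[0,1]$.

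Clipping does not increase the distance to $(w,v)$. Also $\|p\|_{L^2(\rho)}\le\sqrt3$. So the best model satisfies

$$\|\sqrt b-\sqrt w\|_{L^2(\rho)}\le\sqrt{3\kappa}\,\|b-w\|_{L^2(\rho)}\le3\sqrt\kappa\,\lambda\tau,\qquad \|g-v\|_{L^2(\mu)}\le\sqrt{3\kappa}\,\lambda\tau .$$

Apply Theorem 3 with failure probability $\delta/(4N^2)$. It estimates $\langle p,Mr\rangle=HJ$ within

$$R=C\Big(\kappa\tau^2+\sqrt{\kappa H^3\log(2N/\delta)/n}\Big).$$

Now let $|u|,|r|\le1$. Write $u=(u+2)-2$ and $r=r^+-r^-$. After normalizing $u+2$ and $2$ to probability densities, $\langle u,Mr\rangle$ is a linear combination of four quantities of the previous kind, with coefficients at most $3$ in absolute value. So it can be estimated within $12R$.

For each pair $X,Y\in\mathcal M$, fix functions $u_{XY},r_{XY}$ bounded by $1$ such that

$$\langle u_{XY},(X-Y)r_{XY}\rangle\ge\tfrac12\|X-Y\|_{\infty\to1}.$$

Let $I_{XY}$ be the estimate of $\langle u_{XY},Mr_{XY}\rangle$. With probability at least $1-\delta$, all these estimates have error at most $12R$. Choose $\hat M\in\mathcal M$ minimizing

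$$\max_{X,Y}\big|\langle u_{XY},\hat Mr_{XY}\rangle-I_{XY}\big| .$$

For the best model $X_\star$ this maximum is at most $\tau+12R$, so the same holds for $\hat M$. Considering the pair $(\hat M,X_\star)$, we get $\frac12\|\hat M-X_\star\|_{\infty\to1}\le2(\tau+12R)$. Hence $\|\hat M-M\|_{\infty\to1}\le5\tau+48R$. ∎

**Proof of Corollary 5.** The observations are single transitions of the kernel $G=(\mathrm{Id}+k(\mathrm{Id}-P))^{-1}$. Put $\gamma'=1-k/(H-1)$. A direct computation gives $\mathrm{Id}-\gamma'G=(k/\gamma)\,G\Delta$. Therefore the successor state operator of $(G,\gamma')$ is

$$M'=\mathrm{Id}+\eta M,\qquad \eta=\frac{\gamma\gamma'}{k}\in\Big[\frac1{2k},\frac1k\Big].$$

Its horizon is at most $H/k$. Since $(1-\gamma')M'=(1-\gamma')\,\mathrm{Id}+\gamma'\lambda M$, the overlap is still $\kappa$. The class $\{\mathrm{Id}+\eta X:X\in\mathcal M\}$ approximates $M'$ within $\eta\tau$. Apply Theorem 4 to this class and divide the error by $\eta$. ∎

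**Proof of Proposition 6.** Since $\rho$ is invariant, $P$ is a contraction of $L^2(\rho)$. So $\Pi\Delta|_{\mathcal V}$ is invertible, and for every $y$,

$$2\langle y,\Delta y\rangle-\|\Delta y\|^2=\|y\|^2-\gamma^2\|Py\|^2\ge0 .$$

Let $S=\Delta-\Delta M_{\mathcal V}\Delta$. Then $S\Pi=\Pi S=0$, and

$$M-M_{\mathcal V}=MSM=M\Pi^\perp S\,\Pi^\perp M .$$

Given $x$, set $y=x-M_{\mathcal V}\Delta x$. Then $Sx=\Delta y$ is orthogonal to $\mathcal V$, while $x-y\in\mathcal V$. Hence

$$\langle x,Sx\rangle=\langle y,\Delta y\rangle\ge\tfrac12\|Sx\|^2 .$$

So $\|S\|_{\rm op}\le2$, which proves the first claim.

For the second claim, $\Pi^\perp X=0$ and $X\Pi^\perp=0$. Thus both $\|\Pi^\perp M\|_{\rm op}$ and $\|M\Pi^\perp\|_{\rm op}$ are at most $\|M-X\|_{\rm op}$. ∎

## C Proofs for Section 5

**Hidden signs.** A *gate* is a set of states $\{1,\dots,K\}\times\{\pm1\}$. Given $\omega\in\{\pm1\}^K$, the state $z=(j,i)$ has *index* $j$ and *hidden sign* $\psi(z)=i\,\omega_j$. Different gates carry independent vectors $\omega$.

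Both constructions compare a process $P_0$ with processes $P_\omega$. In both, the likelihood ratio of one transition is a product of factors $1+x\,\omega_j$, one for each gate state in the transition, where $x$ does not depend on $\omega$.

Draw $\omega$ uniformly. If no index is repeated within a gate, the likelihood ratio of the whole sample averages to $1$. Under $P_0$ the indices are independent and uniform, so a repetition has probability at most $4n^2/K$. For $K\ge20n^2$, the law of the sample under $P_0$ and its average law under $P_\omega$ are within $1/5$ in total variation.

The two error probabilities of any test between them therefore sum to at least $4/5$. Consequently, if a real parameter under every $P_\omega$ exceeds its value under $P_0$ by at least $2d$, an error $d$ on this parameter is unavoidable.

**Proof of Theorem 7.** The state space consists of two rooms $x=\pm1$ and one gate. Let $\chi$ equal $x$ on the rooms and $0$ on the gate, and extend $\psi$ by $0$ on the rooms. For $\alpha,\beta\in[0,1]$, define $P_\omega$ by

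$$P_\omega(x,x)=\gamma,\qquad P_\omega(x,z)=\lambda\,\frac{1+\beta x\psi(z)}{2K},\qquad P_\omega(z,x)=\frac{1+\alpha x\psi(z)}2 ,$$

for rooms $x$ and gate states $z$. Let $P_0$ be the case $\alpha=\beta=0$. Write $M_\omega$ and $M_0$ for the successor state operators.

Let $\rho$ give mass $1/(2+2\lambda)$ to each room and be uniform on the gate. It is invariant for all these processes. They are reversible when $\alpha=\beta$.

We have $P_\omega\chi=\gamma\chi+\alpha\psi$ and $P_\omega\psi=\lambda\beta\chi$. Therefore

$$M_\omega\chi=A(\chi+\gamma\alpha\psi),\qquad M_\omega\psi=\psi+\gamma\lambda\beta M_\omega\chi,\qquad A=\frac{H}{1+\gamma-\gamma^2\alpha\beta}\le H .$$

With $A_0=H/(1+\gamma)$ and $\gamma\ge1/2$,

$$A-A_0\ge\frac{H\gamma^2\alpha\beta}{(1+\gamma)^2}\ge\frac{H\alpha\beta}{9}. \tag{14}$$

*Statement 1.* Take $\alpha=\beta=\min\big(1,\tau/(2\sqrt H)\big)$. The two operators are $M_0$ and $X=M_0+(A-A_0)\Pi_\chi$, where $\Pi_\chi$ is the orthogonal projector onto $\chi$. Neither depends on $\omega$.

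The orthogonal complement of $\{\chi,\psi\}$ is invariant under the self-adjoint operator $P_0$, and $P_\omega=P_0$ on it. So $M_\omega=X$ on this complement.

On the span of $\chi$ and $\psi$, use $\|\psi\|=\sqrt\lambda\,\|\chi\|$. In the normalized basis, $M_\omega-X$ has matrix

$$\begin{pmatrix}0&\gamma\alpha A\sqrt\lambda\\ \gamma\alpha A\sqrt\lambda&\gamma^2\alpha^2\lambda A\end{pmatrix}.$$

Hence $\|M_\omega-X\|_{\rm op}\le\alpha\sqrt H+\alpha^2\le\tau$.

By (14), the parameter $\langle\chi,M\chi\rangle$ is separated by $(A-A_0)/(1+\lambda)\ge c\min(\tau^2,H)$. Since $|\chi|\le1$, an error on this parameter is a lower bound for the error in $\|\cdot\|_{\infty\to1}$.

*Statement 2.* Take $\alpha=\varepsilon_v\sqrt H$ and $\beta=\varepsilon_w\sqrt H$. Let $\nu$ be the Dirac mass at the room $+1$, and let $r=(1+\chi)/2$. Since $\nu\le3\rho$ and $\rho$ is invariant, $w\le3$.

The first candidate is the exact pair for $P_0$. The second is the exact pair for $P_\omega$, with both functions averaged over the gate. By symmetry it does not depend on $\omega$.

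Under $P_\omega$, equation (1) shows that the gate has $\mu$-mass at most $\lambda$. It also shows that on the gate, $w$ equals its average times $1+\beta'\psi$, for some $|\beta'|\le\beta$. Since $|\sqrt{1+y}-1|\le|y|$ for $|y|\le1$, the occupancy error is at most $\beta\sqrt\lambda=\varepsilon_w$.

On the gate, $v=\frac12+\frac\lambda2M_\omega\chi$ differs from its average by at most $\alpha/2$. So the value error is at most $\alpha\sqrt\lambda=\varepsilon_v$.

Finally, $J=(1+\lambda A)/2$. By (14), it is separated by at least $\alpha\beta/18=H\varepsilon_w\varepsilon_v/18$. ∎

**Proof of Theorem 8.** Let $L=\lceil\log_2H\rceil+3$. The state space has levels $0,\dots,L$. Levels $0$ and $L$ are single states, and every other level is a gate. The state $L$ is absorbing. The distribution $\rho$ gives mass $1/(L+1)$ to each level and is uniform within levels.

- Under $P_0$, state $0$ moves to a uniform state of level $1$. A gate state moves either to $0$ or to a uniform state of the next level, with probability $1/2$ each.
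- Under $P_\omega$, state $0$ and the gate states of positive sign move to a uniform positive state of the next level, where $L$ counts as positive. Negative gate states move to $0$.

The likelihood ratio of a transition has one factor $1\pm\psi(z)$ for each gate state $z$ that it contains, as required.

For all these processes, $P(s,\cdot)\le2(L+1)\rho$ for every $s$. So $\rho P^t\le2(L+1)\rho$ for all $t\ge0$. This gives $\lambda\rho M\le2(L+1)\rho$ and, by Jensen's inequality, $\|P^t\|_{\rm op}\le\sqrt{2(L+1)}$.

Let $\Lambda$ be the operator $\Lambda f=f(L)$. Under $P_\omega$ every trajectory is absorbed within $L+1$ steps, so $P_\omega^t=\Lambda$ for $t>L$. Therefore

$$\|M_\omega-H\Lambda\|_{\rm op}\le\sum_{t=0}^L\|P_\omega^t-\Lambda\|_{\rm op}\le3(L+1)^{3/2}.$$

The class $\{M_0,H\Lambda\}$ thus has $\tau\le C(\log H)^{3/2}$ for every process of the family.

Let $r$ be the indicator of the state $L$. Under $P_\omega$,

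$$\rho(M_\omega r)\ge H-L-1\ge3H/4 .$$

Under $P_0$, a trajectory from level $i\ge1$ reaches $L$ before $0$ with probability $2^{i-L}$. These probabilities contribute at most $2/(L+1)$ on average under $\rho$. For a trajectory from $0$, the probability that an uninterrupted run from $0$ to $L$ begins at any given time is at most $2^{1-L}$. So its hitting time $T$ of $L$ satisfies $\mathbb E\gamma^T\le H\,2^{1-L}\le1/4$. Since $L\ge9$,

$$\rho(M_0r)\le H\Big(\frac2{L+1}+\frac14\Big)\le H/2 .$$

The parameter $\langle1,Mr\rangle$ is separated by $H/4$, so an error $H/8$ is unavoidable. ∎
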